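# Lower bounds beyond the Moore bound for the size of trapping sets of LDPC codes with girth 10, and with girth 12 and large column weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the size $a$ of an $(a,b)$ trapping set with $b/a<1$ in an LDPC code whose column weights are at least $\gamma$. For girth at least 10 and every $\gamma\ge3$ we prove $a\ge(\gamma-1)^2+\lceil\gamma/2\rceil+1$. Elementary trapping sets (ETSs) attain this bound for $\gamma=3,5,7$. For girth at least 12 and all sufficiently large $\gamma$ we prove $a\ge2\gamma^2-5\gamma+5$, while an ETS of size $2\gamma^2-4\gamma+1$ exists whenever $\gamma-1\ge3$ is a prime power. Both lower bounds exceed the Moore bound for irregular graphs by a term linear in $\gamma$. The method also shows that, for every integer $d\ge6$, a 4-cycle free graph on $n\le d^2-d+1+\frac{d-1}{2}$ vertices has at most $dn/2$ edges.

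**Index Terms:** LDPC codes, girth, trapping set, Moore bound.

## I. Introduction

The error floor of a low-density parity-check (LDPC) code is largely caused by small subgraphs of its Tanner graph called trapping sets. An $(a,b)$ trapping set has $a$ variable nodes and $b$ check nodes of odd degree. Those with $b/a<1$ are regarded as especially harmful, so it is natural to ask how large the girth forces them to be.

In [1], Amirzade and Sadeghi answer this question for ETSs when the column weight is $\gamma$ and the girth is 8. For girth 10 they prove $a\ge(\gamma-1)^2+1$, raise this to 7 and 12 for $\gamma=3,4$, and suggest that further improvement is possible. For girth 12 they obtain $a\ge2(\gamma-2)^2+1$. In [2], bounds for every girth are given when $b$ is small. In [3] and [4], stronger bounds at girths 6 and 8 are derived by forbidding additional subgraphs.

The condition $b/a<1$ says that a certain graph has average degree strictly greater than the integer $d=\gamma-1$. The Moore bound of Alon, Hoory and Linial [5], which for girth 5 already appears in [6], therefore gives $a\ge d^2+2$ at Tanner girth 10 and $a\ge2d^2-2d+3$ at Tanner girth 12. To our knowledge these are the best bounds available for general $\gamma$. In both, the strictness of the inequality is worth one vertex.

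In this paper we show that it is worth linearly many. We prove

$$a\ge d^2+\lfloor d/2\rfloor+2\quad\text{for girth at least 10 and every }d\ge2,$$

$$a\ge 2d^2-d+2\quad\text{for girth at least 12 and all sufficiently large }d.$$

These bounds also hold for irregular codes of minimum column weight $\gamma$ and for non-elementary trapping sets. The first is attained for $\gamma=3,5,7$. When $d$ is a large prime power, the second determines the excess of the smallest ETS over the Moore bound $2(d^2-d+1)$ within a factor of two.

The closest earlier work concerns graphs that avoid only 4-cycles. For large $d$ and $n=d^2-d+1+c$, such a graph has at most $dn/2$ edges when $c\le0.3(d-1)$, by Ma and Yang [7], and when $c\le d/2-d^{0.9}$, by Yang and Yu [8]. These results do not imply the bounds above. However, measuring degrees against $d$, and the estimate $y(d-y)\le d^2/4$ behind the threshold $d/2$, already appear there. We retain the pairs of distant vertices, which are discarded in the estimate of [8, Lemma 2.3], and cancel their contribution vertex by vertex. This leaves no error term, and it extends their range to $c\le(d-1)/2$ for every $d\ge6$.

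Section II fixes notation and Section III gives the facts that do not depend on the girth. Sections IV and V treat girths 10 and 12, and Section VI concludes.

## II. Preliminaries

A set of $a$ variable nodes of a Tanner graph, together with the adjacent check nodes, induces an $(a,b)$ *trapping set* if exactly $b$ of these check nodes have odd degree in it. It is *elementary* if all of them have degree one or two. The *normal graph* of an ETS has the variable nodes as vertices and the check nodes of degree two as edges.

We write $a_{\min}(\gamma,g)$ for the least size of an ETS with $b<a$, over all Tanner graphs with column weight $\gamma$ and girth at least $g$. Throughout,

$$d=\gamma-1\ge2,\qquad m=\frac{d-1}{2}.$$

Graphs are finite and simple, and $N(v)$ is the set of neighbours of $v$.

**Definition 1.** For a graph with $n$ vertices and $e$ edges, put

$$x_v=\deg v-d,\qquad t_v=\sum_{u\in N(v)}x_u,\qquad \sigma=\sum_v x_v=2e-dn .$$

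Also put $x_v^+=\max(x_v,0)$, $y_v=\max(-x_v,0)$ and $\|x\|^2=\sum_vx_v^2$. A vertex is *high* if $x_v>0$ and *low* if $x_v<0$.

**Definition 2.** Consider a class of graphs closed under taking subgraphs. A member is *minimal* if it has $\sigma>0$, has the fewest vertices among such members, and subject to this has the fewest edges.

## III. Properties which are independent of the girth

The first lemma translates between trapping sets and graphs.

**Lemma 1.** Let $k\ge3$.

(i) Suppose that a Tanner graph with girth at least $2k$ and column weights at least $\gamma$ contains an $(a,b)$ trapping set with $b<a$. Then there is a graph with $a$ vertices, girth at least $k$ and $\sigma>0$.

(ii) A graph with $a$ vertices, girth at least $k$ and maximum degree at most $\gamma$ is the normal graph of an $(a,a-\sigma)$ ETS in a Tanner graph with column weight $\gamma$ and girth at least $2k$.

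*Proof.* (i) At each check node, pair up the edges of the trapping set, leaving one over if their number is odd. Replace each pair by an edge between its two variable nodes. Then $2e\ge\gamma a-b>da$. A cycle of length $\ell$, including a double edge when $\ell=2$, gives a closed trail of length $2\ell$ in the Tanner graph. Hence $\ell\ge k$.

(ii) Subdivide every edge by a check node, and attach $\gamma-\deg v$ check nodes of degree one to each vertex $v$. Then $b=\gamma a-2e=a-\sigma$. $\square$

**Lemma 2.**

(i) A minimal graph has $\sigma\in\{1,2\}$ and minimum degree at least $(d+1)/2$.

(ii) Every graph satisfies $\sum_vt_v=d\sigma+\|x\|^2$.

(iii) Suppose that the minimum degree is at least $(d+1)/2$. Let $E$ be a symmetric 0–1 matrix indexed by the vertices, with row sums $\varepsilon_v$. Then
$$-x^TEx\le(d-1)\sum_vx_v^+\varepsilon_v .$$

*Proof.* (i) Deleting an edge lowers $\sigma$ by 2, and deleting $v$ lowers it by $2\deg v-d$. Either operation must make $\sigma$ non-positive.

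(ii) Both sides equal $\sum_u x_u\deg u$.

(iii) Only pairs of a high and a low vertex contribute positively to $-x^TEx$. Since $y_u\le m$,
$$-x^TEx\le2\sum_{u,v}E_{uv}x_v^+y_u\le2m\sum_vx_v^+\varepsilon_v.\qquad\square$$

## IV. Lower bounds for the size of trapping sets of both variable-regular and irregular LDPC codes with girth 10

We first prove a statement about graphs.

**Theorem 1.** Let $d\ge2$ be an integer. A graph with girth at least 5 and average degree greater than $d$ has more than $d^2+1+d/2$ vertices.

*Proof.* Take a minimal graph of girth at least 5 and suppose that $n\le d^2+1+d/2$. By Lemma 2(i),

$$n\ge1+\sum_{u\in N(v)}\deg u\ge1+\frac{d+1}{2}\deg v\qquad\text{for every }v. \tag{1}$$

If $d=2$, all degrees are at least 2 and one is at least 3, so the first inequality gives $n\ge7$, a contradiction. Assume from now on that $d\ge3$. Then (1) gives $\deg v<2d$, so $x_v\le d-1$.

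Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees and $J$ the all-one matrix. Let $E$ be the 0–1 matrix of pairs at distance at least 3, with row sums $\varepsilon_v$. The girth condition gives the standard identity
$$A^2+A+E=J+D-I.$$
Its row sums give $\varepsilon_v=n-1-d(d+x_v)-t_v$, whence

$$-t_v\ge dx_v-\frac d2+\varepsilon_v. \tag{2}$$

Its quadratic form at $x$, together with Lemma 2(iii), gives

$$\sum_v\left(t_v^2+x_vt_v\right)\le\sigma^2+\sum_v(d+x_v-1)x_v^2+(d-1)\sum_vx_v^+\varepsilon_v. \tag{3}$$

Define

$$\Phi_v=(t_v-1)\left(t_v-\tfrac14\right)+x_vt_v-\left(d+x_v-\tfrac94\right)x_v^2-(d-1)x_v^+\varepsilon_v .$$

By (3) and Lemma 2(ii),

$$\sum_v\Phi_v\le\sigma^2-\frac54d\sigma+\frac n4. \tag{4}$$

We claim that every vertex satisfies

$$\Phi_v\ge\beta x_v,\qquad\text{where }\beta=\frac{(d-2)^2}{4}+\frac78. \tag{5}$$

We omit the subscript $v$ and consider three cases.

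- If $x=0$, then $\Phi=(t-1)(t-\frac14)\ge0$, because $t$ is an integer.

- If $x=-y\le-1$, then $t^2-(y+\frac54)t+\frac14\ge-\frac14y^2-\frac58y-\frac9{64}$. Hence
$$\Phi\ge-(d-2-y)y^2-\frac58y-\frac9{64}\ge-\left(\frac{(d-2)^2}{4}+\frac{49}{64}\right)y\ge\beta x .$$

- If $x\ge1$, put $T=dx-d/2$ and $p(z)=z^2+(\frac54-x)z$. We have $p'(T)=(2d-1)x-d+\frac54\ge(d-1)x$. By (2) and convexity, $p(-t)\ge p(T)+(d-1)x\varepsilon$. The terms containing $\varepsilon$ cancel, leaving
$$\Phi\ge T\left(T+\tfrac54-x\right)+\tfrac14-\left(d+x-\tfrac94\right)x^2 .$$
For $x=1$ the right side is $\frac{(d-2)^2}{4}+\frac d8+\frac12\ge\beta$. For $2\le x\le d-1$ we have $T\ge\frac34dx$ and $T+\frac54-x\ge\frac38(2d-1)x$. Thus $\Phi\ge Qx^2$, where $Q=(18d^2-73d+104)/32$. Since $2Q-\beta=(14d^2-57d+74)/16>0$, we obtain $\Phi\ge\beta x$.

This proves (5). Summing it and comparing with (4) gives

$$n\ge\sigma\left(d^2+d+\tfrac{15}{2}-4\sigma\right).$$

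For $\sigma\in\{1,2\}$ the right side exceeds $d^2+1+d/2$, a contradiction. $\square$

In terms of extremal numbers, $ex(n;\{C_3,C_4\})\le dn/2$ for $n\le d^2+1+d/2$. At the upper end of this range, this is smaller than the bound $\frac n2\sqrt{n-1}$ of [6] by $(\frac18+o(1))n$.

Theorem 1 and Lemma 1(i) give the bound for codes.

**Theorem 2.** In an LDPC code with girth at least 10 and column weights at least $\gamma\ge3$, every $(a,b)$ trapping set with $b<a$ satisfies
$$a\ge(\gamma-1)^2+\lceil\gamma/2\rceil+1 .$$

The following examples show that Theorem 2 is sharp. The graphs are known extremal graphs (see [6], [10]), which we describe to exhibit their maximum degrees.

**Proposition 1.** The values of $a_{\min}(\gamma,10)$ for $\gamma=3,4,5,7$ are $7,13,20,41$, respectively.

*Proof.* We apply Lemma 1(ii) to four graphs.

- For $\gamma=3$, join a new vertex to two opposite vertices of a 6-cycle. This gives a $(7,5)$ ETS.

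- For $\gamma=4$, start with the cycle on $\mathbb Z_9$. Add vertices $r_0,r_1,r_2$, with $r_j$ adjacent to all $i\equiv j\pmod3$, and one more vertex adjacent to $r_0,r_1,r_2$. There are 21 edges, giving a $(13,10)$ ETS.

- For $\gamma=5$, do the same with $\mathbb Z_{12}$. Then add vertices $p_0,\dots,p_3$, with $p_j$ adjacent to all $i\equiv j\pmod4$, and the edges $p_0p_2$ and $p_1p_3$. There are 41 edges, giving a $(20,18)$ ETS.

- For $\gamma=7$, take the Hoffman–Singleton graph, which is 7-regular of girth 5 on 50 vertices and contains a Petersen graph. Delete nine vertices of that Petersen graph. There remain $175-(63-12)=124$ edges, giving a $(41,39)$ ETS.

We check the girth of the second and third graphs. Two vertices of the cycle have a common neighbour on the cycle, among the $r_j$, or among the $p_j$ only when their difference is $\pm2$, a multiple of 3, or a multiple of 4, respectively. These cases exclude each other and the difference $\pm1$. The vertices off the cycle induce a forest, and no vertex of the cycle has two neighbours in one of its components. Finally, the cycle neighbours of $p_j$ and $p_{j+2}$ have the same parity. Hence there is no triangle or 4-cycle.

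Theorem 2 gives the matching lower bounds for $\gamma=3,5,7$, and gives $a\ge12$ for $\gamma=4$. In the last case, a normal graph on 12 vertices would have at least 19 edges. By Theorem 1, any 11 of its vertices span at most 16 edges, so its minimum degree is at least 3. A vertex of degree 4 then forces 13 vertices by (1). $\square$

In particular, the $(12,10)$ ETS with $\gamma=4$ reported in [1, Section V] cannot occur at girth 10. Table I compares the bounds.

**Table I.** Lower bounds for the size of ETSs with $b<a$ at girth 10.

| $\gamma$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Bound in [1] | 7 | 12 | 17 | 26 | 37 | 50 |
| Bound from [5] | 6 | 11 | 18 | 27 | 38 | 51 |
| Theorem 2 | 7 | 12 | 20 | 29 | 41 | 54 |
| Exact value in Proposition 1 | 7 | 13 | 20 | – | 41 | – |

## V. Lower bounds for the size of trapping sets of LDPC codes with girth 12

This section has two parts. The first treats bipartite graphs, and the second reduces the general case to them. All implied constants are absolute.

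### A. Bipartite graphs

**Lemma 3.** Let $d\ge6$. Suppose that $G$ is a bipartite 4-cycle free graph with $n\le2d^2-d+1$, minimum degree at least $(d+1)/2$ and $1\le\sigma\le4$. Then its two classes have different sizes. If $d$ is sufficiently large, there is no such graph.

*Proof.* Let the classes $V_1,V_2$ have sizes $n_1\ge n_2$. Put $h=(n_1-n_2)/2$ and $\sigma_i=\sum_{v\in V_i}x_v$. Then

$$n_1\le d^2-m+h,\qquad n_2\le d^2-m-h,\qquad \sigma_1=\frac\sigma2-dh,\qquad\sigma_2=\frac\sigma2+dh .$$

Counting paths of length two with both ends in $V_2$ gives, by convexity, $e(e-n_1)\le n_1n_2(n_2-1)$. Since $e>dn/2$, $n_1\le n$ and $n_1n_2\le n^2/4$, we get $n_2-1>d(d-2)$. Thus $n_2\ge(d-1)^2+1$, and
$$h=n/2-n_2\le3m\le2(d-2).$$

Let $E$ be the 0–1 matrix of pairs of distinct vertices that lie in one class and have no common neighbour. For $v\in V_i$ its row sum is

$$\varepsilon_v=n_i-1-\sum_{u\in N(v)}(\deg u-1)=n_i-1-(d-1)(d+x_v)-t_v .$$

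In particular $m\deg v\le n_1-1$, which gives $x_v\le d+4$. Moreover,

$$-t_v\ge\begin{cases}(d-1)x_v-m-h+\varepsilon_v,&v\in V_1,\\ (d-1)x_v-m+h+\varepsilon_v,&v\in V_2.\end{cases} \tag{6}$$

For $\{i,j\}=\{1,2\}$ we have

$$\sum_{v\in V_i}t_v=d\sigma_j+\sum_{u\in V_j}x_u^2,$$

$$\sum_{v\in V_i}t_v^2=\sigma_j^2+\sum_{u\in V_j}(d+x_u-1)x_u^2-\sum_{u,w\in V_j}E_{uw}x_ux_w .$$

Set $c_1=h+\frac12$ and $c_2=\frac12$, and for $v\in V_i$ define

$$\Phi_v=(t_v-c_i)^2-(d+x_v-1-2c_j)x_v^2-(d-1)x_v^+\varepsilon_v .$$

The two identities and Lemma 2(iii) give

$$\begin{aligned}\sum_v\Phi_v&\le\sum_{i=1}^2\left[(\sigma_j-dc_i)^2+c_i^2(n_i-d^2)\right]\\&\le\frac{(d-\sigma)^2}{2}+d^2h+d^2h^2+\left(h+\tfrac12\right)^2(h-m).\end{aligned} \tag{7}$$

Put $\kappa=(d-2)/2$. We claim that

$$\Phi_v\ge\begin{cases}\kappa^2x_v+y_v(y_v-\kappa)^2,&v\in V_1,\\ \left(\kappa^2+dh+\frac12h^2\right)x_v+dh\,y_v,&v\in V_2.\end{cases} \tag{8}$$

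If $x=-y\le0$, then $\Phi\ge-(d-2-y)y^2=-\kappa^2y+y(y-\kappa)^2$ in either class. This implies (8).

Now let $x\ge1$ and put $U=(d-1)x-\kappa$, so that $2U=dx+(d-2)(x-1)$. We first note that

$$U^2-(d+x-2)x^2\ge\kappa^2x. \tag{9}$$

For $x=1$ this is an equality. For $2\le x\le d+4$ we have $U\ge(3d-2)x/4$, so the left side is at least $Q'x^2$ with $Q'=(3d-2)^2/16-2d-2$. Then (9) follows from $2Q'-\kappa^2=(d-6)(7d+6)/8\ge0$.

On $V_1$, (6) gives $c_1-t\ge U+\varepsilon$. Since $2U\ge(d-1)x$, the terms containing $\varepsilon$ cancel, and (9) gives $\Phi\ge\kappa^2x$. On $V_2$, (6) gives $c_2-t\ge U+h+\varepsilon$. In the same way, and using $h\le2(d-2)$,

$$\Phi\ge\kappa^2x+2Uh+h^2\ge\left(\kappa^2+dh+\tfrac12h^2\right)x .$$

This proves (8).

Let $S=\sum_{v\in V_1}y_v(y_v-\kappa)^2+dh\sum_{v\in V_2}y_v$. Summing (8), using $\sigma_2\ge dh$ and comparing with (7), we obtain

$$\kappa^2\sigma+\frac{dh^3}{2}+S\le\frac{(d-\sigma)^2}{2}+d^2h+\left(h+\tfrac12\right)^2(h-m). \tag{10}$$

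If $h=0$, then $\sigma=2\sigma_1\in\{2,4\}$. The left side of (10) is then at least $(d-2)^2/2$ and the right side is smaller. This proves the first assertion.

Suppose that $h\ge\frac12$ and that $d$ is large. As $h\le3m$, the right side of (10) is at most $8d^2h$. Hence

$$h\le4\sqrt d,\qquad S\le8d^2h,\qquad\sum_{v\in V_2}y_v\le8d .$$

By (6), every high $v\in V_1$ has $\sum_{u\in N(v)}y_u\ge dx_v/3$. Low vertices have degree less than $d$, so
$$\sum_{v\in V_1}x_v^+\le3\sum_{u\in V_2}y_u\le24d.$$
Therefore $\sum_{v\in V_1}y_v\le24d-\sigma_1=O(dh)$. It follows that $O(h)$ vertices of $V_1$ have $y_v\ge d/4$. Every other low vertex of $V_1$ contributes at least $(d/4-1)^2$ to $S$. So $V_1$ contains only $O(h)$ low vertices.

By (6), every high $v\in V_2$ has $\sum_{u\in N(v)}y_u>(2x_v-1)m$. As $y_u\le m$, it has at least $2x_v$ low neighbours, and so is a common neighbour of at least $x_v$ pairs of low vertices. No pair has two common neighbours. Consequently

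$$dh\le\sigma_2\le\sum_{v\in V_2}x_v^+=O(h^2),$$

which contradicts $\frac12\le h\le4\sqrt d$. $\square$

The first assertion gives the extension of [7] and [8] stated in the introduction.

**Corollary 1.** For every integer $d\ge6$ and every $n\le d^2-d+1+\frac{d-1}{2}$, a 4-cycle free graph on $n$ vertices has at most $dn/2$ edges.

*Proof.* Otherwise, take a minimal 4-cycle free graph. Its bipartite double cover is 4-cycle free, has equal classes and has $\sigma\in\{2,4\}$. By Lemma 2(i), this contradicts Lemma 3. $\square$

### B. Arbitrary graphs

Biggs and Ito [11] proved that regular graphs of even girth with small excess over the Moore bound are bipartite. Our graphs may contain vertices of degree about $d/2$, so we need a different argument.

In a graph of girth at least 6, let $B(v)$ consist of $v$ and the vertices at distance two from it. There is no closed walk of odd length at most 5. Hence $B(v)$ is independent, and $B(u)\cap B(v)=\emptyset$ for every edge $uv$. Also,

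$$|B(v)|=1+\sum_{u\in N(v)}(\deg u-1)=d^2-d+1+(d-1)x_v+t_v. \tag{11}$$

The next lemma is essentially a case of a theorem of Filipovski [9]. We include a proof.

**Lemma 4.** A non-bipartite graph with girth at least 6 and minimum degree $\delta$ has at least $\frac73(\delta^2-\delta+1)$ vertices.

*Proof.* Let $C$ be a shortest odd cycle, of length $\ell\ge7$. Two vertices of $B(w)\cap C$ are joined by a walk of length 2 or 4. By the choice of $C$, the even arc between them has length at most 4. After halving the positions on $C$ modulo $\ell$, any two of these vertices differ by $\pm1$ or $\pm2$. Thus $|B(w)\cap C|\le3$ for every $w$, and
$$\ell(\delta^2-\delta+1)\le\sum_{v\in C}|B(v)|\le3n.\qquad\square$$

**Theorem 3.** For every sufficiently large integer $d$, a graph with girth at least 6 and average degree greater than $d$ has at least $2d^2-d+2$ vertices.

*Proof.* Let $G$ be a minimal graph of girth at least 6, and suppose that $n\le2d^2-d+1$. By Lemmas 2(i) and 3, $G$ is not bipartite. Since $m\deg v\le|B(v)|\le n$, all degrees are at most $5d$. Let $R$ be a smallest set of vertices for which $G-R$ is bipartite, and put $r=|R|\ge1$.

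*Step 1: $\|x\|^2\le3d^2(d-r)$.*

Two vertices have at most one common neighbour, so

$$\sum_vt_v^2\le\Big(\sum_v|x_v|\Big)^2+5d\|x\|^2\le(n+5d)\|x\|^2\le\tfrac94d^2\|x\|^2 .$$

Hence $\sum_vx_vt_v\ge-\frac32d\|x\|^2$. By (11) and Lemma 2(ii),

$$\begin{aligned}\sum_{\text{edges }uv}\big(|B(u)|+|B(v)|\big)&=2e(d^2-d+1)+(2d-1)\big(d\sigma+\|x\|^2\big)+\sum_vx_vt_v\\&\ge2e(d^2-d+1)+\frac d3\|x\|^2 .\end{aligned}$$

Since $e\le d^3$, some edge $uv$ has $|B(u)\cup B(v)|\ge2(d^2-d+1)+\|x\|^2/(3d^2)$. This set induces a bipartite graph, so $r\le d-\|x\|^2/(3d^2)$.

*Step 2: $d-r>10^{-6}d$.*

Suppose not, and let $L$ be the set of vertices of degree less than $0.98d$. Step 1 gives $|L|\le7500(d-r)\le0.01d$. Then $G-L$ has minimum degree at least $0.97d$ and fewer than $2d^2$ vertices. By Lemma 4 it is bipartite. Thus $r\le0.01d$, a contradiction.

*Step 3: some partition of the vertices into two classes has only $O(rd^{3/4})$ edges inside the classes.*

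Let $V_1,V_2$ be the classes of $G-R$, with $|V_2|\le d^2$. For $w\in R$, put $\alpha=\min_i|N(w)\cap V_i|$. The independent set $B(w)$ has at least $\alpha m-r$ vertices in each $V_i$.

Put $\mu=\lceil d^{7/4}\rceil$ and suppose that $\alpha m-r\ge\mu$. Choose $S_i\subseteq B(w)\cap V_i$ with $|S_i|=\mu$, and let $f$ be the number of edges between $S_1$ and $V_2$. By Cauchy–Schwarz and Step 1,

$$f\ge d\mu-\sqrt\mu\,\|x\|-5dr=d\mu\left(1-O(d^{-3/8})\right).$$

None of these edges meets $S_2$, and $G$ has no 4-cycle. Therefore

$$f^2\le(d^2-\mu)\sum_{z\in V_2}|N(z)\cap S_1|^2\le(d^2-\mu)(\mu^2+5d\mu)\le d^2\mu^2\left(1-d^{-1/4}+O(d^{-3/4})\right).$$

These estimates are incompatible for large $d$, so $\alpha=O(d^{3/4})$.

Add each $w\in R$ to a class in which it has $\alpha$ neighbours. Let $F$ be the set of edges inside the resulting two classes. The set $R$ spans at most $r^{3/2}\le r\sqrt d$ edges, since there is no 4-cycle. Hence $|F|=O(rd^{3/4})$.

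*Step 4: contraction.*

Let $M$ be a maximum matching in $F$, with $k$ edges. Every edge of $F$ meets $R$, so $k\le r$. Deleting the ends of the edges of $M$ leaves a bipartite graph, so $2k\ge r$. In particular $k\ge1$ and $|F|=O(kd^{3/4})$.

Delete $F\setminus M$ and all edges that join two different edges of $M$. By the girth condition, there is at most one such edge for each pair of edges of $M$. Now contract $M$. The result is a simple bipartite graph in which the contracted vertices are pairwise non-adjacent.

A 4-cycle in this graph must contain two opposite contracted vertices, since otherwise it gives a cycle of length at most 5 in $G$. Let these vertices come from $uv,u'v'\in M$. In $G$, each of $u'$ and $v'$ starts at most one path of length two to $\{u,v\}$. So the two contracted vertices have at most two common neighbours. They have none if $uv$ and $u'v'$ were joined by an edge, because that would give a cycle of length at most 5.

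For every pair of contracted vertices with two common neighbours, delete one edge of the corresponding 4-cycle. Each pair of edges of $M$ has now cost at most one edge in total. The final graph has girth at least 6, has $n-k$ vertices, and has at least $e-|F|-\binom k2$ edges. By Step 2, its value of $\sigma$ is at least

$$\sigma+dk-2|F|-k(k-1)\ge\sigma+k\left(d-r-O(d^{3/4})\right)>0 .$$

This contradicts the minimality of $G$. $\square$

**Theorem 4.** There is a constant $\gamma_0$ with the following property. In an LDPC code with girth at least 12 and column weights at least $\gamma\ge\gamma_0$, every $(a,b)$ trapping set with $b<a$ satisfies $a\ge2\gamma^2-5\gamma+5$. If in addition $\gamma-1$ is a prime power, then

$$2\gamma^2-5\gamma+5\le a_{\min}(\gamma,12)\le2\gamma^2-4\gamma+1 .$$

The upper bound holds for every prime power $\gamma-1\ge3$.

*Proof.* The lower bound follows from Theorem 3 and Lemma 1(i).

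For the upper bound we use a classical incidence graph. Take two copies of $\mathbb F_d^2\setminus\{0\}$, and join $p$ in the first to $q$ in the second when $p\cdot q=1$. This graph is $d$-regular. Two vertices of one class have no common neighbour if they are proportional, and exactly one otherwise.

Join a new vertex to the $d-1$ non-zero multiples of a fixed vector in the first copy. The graph remains bipartite and 4-cycle free. It has $2d^2-1$ vertices, maximum degree $\gamma$ and $\sigma=d-2>0$. Lemma 1(ii) completes the proof. $\square$

The expression $2\gamma^2-5\gamma+5$ is itself the size of an ETS with $b<a$ at girth 12 for $\gamma=3,4,5$. These values lie outside the range in which we have proved the lower bound.

- For $\gamma=3$, three paths of length 3 with common ends give an $(8,6)$ ETS.
- For $\gamma=4$, the construction above gives a $(17,16)$ ETS.
- For $\gamma=5$, take the incidence graph of $PG(2,4)$ and delete a Fano subplane except for one incident point and line. The remaining 61 edges give a $(30,28)$ ETS.

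## VI. Conclusion

Trapping sets with $b/a<1$ exceed the Moore bound by a number of variable nodes linear in the column weight. At girth 10 this holds for every $\gamma\ge3$, with a bound that is attained for $\gamma=3,5,7$. At girth 12 it holds for all sufficiently large $\gamma$, and the linear order is correct when $\gamma-1$ is a prime power.

We have not computed $\gamma_0$, and we do not know whether the girth 12 bound holds for every $\gamma$. We also do not know how close the girth 10 bound is to the truth for large $\gamma$. Raising it for a given $d=\gamma-1$ would require excluding every $d$-regular graph of girth 5 on $d^2+1+\lfloor d/2\rfloor$ vertices that has $\lfloor d/2\rfloor+1$ vertices at mutual distance at least 3. Joining a new vertex to such a set attains the bound of Theorem 2.

## References

[1] F. Amirzade and M.-R. Sadeghi, "Analytical lower bounds for the size of elementary trapping sets of variable-regular LDPC codes with any girth and irregular ones with girth 8," arXiv:1706.01703, 2017.

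[2] Y. Hashemi and A. H. Banihashemi, "Lower bounds on the size of smallest elementary and non-elementary trapping sets in variable-regular LDPC codes," *IEEE Commun. Lett.*, vol. 21, 2017.

[3] H. Xiong et al., "Theoretical bounds for the size of elementary trapping sets by graphic methods," arXiv:2307.02737, 2023.

[4] Z. Zhao, H. Xiong, Z. Ye, L. Li and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332, 2026.

[5] N. Alon, S. Hoory and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, pp. 53–57, 2002.

[6] D. K. Garnick, Y. H. H. Kwong and F. Lazebnik, "Extremal graphs without three-cycles or four-cycles," *J. Graph Theory*, vol. 17, pp. 633–645, 1993.

[7] J. Ma and T. Yang, "Upper bounds on the extremal number of the 4-cycle," arXiv:2107.11601, 2021.

[8] T. Yang and X. Yu, "Improved upper bounds for $C_4$-free graphs," arXiv:2612.38189, 2026.

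[9] S. Filipovski, "Every cage of girth six is bipartite," arXiv:2612.29653, 2026.

[10] N. Afzaly and B. D. McKay, tables of extremal graphs, https://users.cecs.anu.edu.au/~bdm/data/extremal.html.

[11] N. L. Biggs and T. Ito, "Graphs with even girth and small excess," *Math. Proc. Cambridge Philos. Soc.*, vol. 88, pp. 1–10, 1980.
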